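# A Short Proof of the Minimax Bounds for Stochastic Batched Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi, Ruan and Yun (2018) bounded the minimax error of convex optimization with $M$ rounds of $n$ noisy queries each. We give a short proof of their lower bound theorem, covering all three of its settings. We compare the true experiment with one in which round $t$ sees only the first $t$ levels of a random objective. One application of the chain rule for relative entropy then replaces the induction over rounds, and a sum of cutoff linear functions replaces the smoothed maximum of quadratics. The resulting bound holds for all $n$ and $M$ and removes a factor $e^{-\Theta(\sqrt{\log n})}$ from the original. We also give a short proof of their upper bound theorem. It extends to Lipschitz functions with noisy values in every dimension and with several rounds, a case they left open.

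**Keywords:** Stochastic convex optimization, batched optimization, minimax lower bounds

## 1. Introduction

When many evaluations of an objective can run at once, the time needed to minimize it is governed by the number of rounds of evaluation. Duchi, Ruan and Yun (2018), henceforth DRY, asked how accurately one can minimize a convex function on $[0,1]^d$ with $M$ rounds of $n$ noisy queries. Their main theorem says that, up to subpolynomial factors, the error is at least $n^{-\gamma_M}$, where

$$\gamma_M=\frac{\kappa}{p}\left(1-\beta^M\right),\qquad \beta=\frac{d}{d+p},\qquad p=2(\kappa-\zeta). \tag{1}$$

Here $\kappa=1$ for Lipschitz functions, $\kappa=2$ for smooth strongly convex functions, and $\zeta<\kappa$ is the order of the oracle. Approaching the sequential rate $n^{-\kappa/p}$ therefore takes on the order of $d\log\log n$ rounds.

DRY explain this exponent by a brief heuristic, but their proof occupies five appendices of a 98-page paper. It has two difficult parts. One is an induction that conditions on events of scarce sampling and carries these events between measures by truncated likelihood ratios. The other is a smooth interpolation between quadratics. We show that both can be avoided. Our proof, in Appendix A, uses only calculus, the chain rule for relative entropy, and Pinsker's inequality. Appendix B, which is independent of it, treats the upper bounds.

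Several ingredients come from earlier work. The nested balls, the order of their radii, and the maximum of cones used for Lipschitz functions are due to DRY, who relate their construction to that of Smith et al. (2017). Answering round $t$ with a truncated objective is a standard device for *noiseless* parallel lower bounds in high dimension (Nemirovski, 1994; Balkanski and Singer, 2018; Bubeck et al., 2019), and it appears as a hybrid argument in Garg et al. (2020). Computing a divergence under a law that makes the queries independent of a hidden location is familiar from Auer et al. (2002). Perturbed quadratics are common in sequential lower bounds (Polyak and Tsybakov, 1990; Akhavan et al., 2020). Our contribution is to combine these ideas so that all rounds are handled in a single inequality.

We know of no other proof of the theorem besides the original. Lower bounds for batched bandits (Perchet et al., 2016; Gao et al., 2019; Feng et al., 2022; Liu et al., 2024; Lyu and Huang, 2026) also give $\log\log$ round complexities. They concern cumulative regret, with finitely many arms or without convexity, and do not yield (1).

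**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(u,r)$ for the open Euclidean ball. The cardinality of $G$ is $\#G$. For an ellipsoid $E$, the set $a\cdot E$ is its dilation by $a$ about its center.

## 2. Problem Formulation

We use the model of DRY. The domain is $\mathbf D=[0,1]^d$, and there are two classes of objectives.

i. $\mathcal F_L$ consists of the convex $L$-Lipschitz functions on $\mathbf D$.

ii. For $0<\lambda<H$, the class $\mathcal F_{H,\lambda}$ consists of the differentiable functions with $\lambda|x-y|^2\le\langle\nabla f(x)-\nabla f(y),x-y\rangle\le H|x-y|^2$ on $\mathbf D$.

An oracle in $\mathcal O_\zeta$ answers a query $x$ with $m_f(x)$ plus noise. Here $m_f(x)=f(x)$ if $\zeta=0$, and $m_f(x)=(f(x),\nabla f(x))$ if $\zeta=1$, with a subgradient where $f$ is not differentiable. Given the past and the current queries, the noises $\xi$ in a round are independent, centered, and $\sigma^2$-subgaussian: $\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$.

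In round $t=1,\dots,M$, a possibly randomized algorithm $\mathsf A$ chooses $X_1^{(t)},\dots,X_n^{(t)}\in\mathbf D$ using the queries and answers of earlier rounds. After round $M$ it outputs $\widehat X\in\mathbf D$. With $f^\star=\min_{\mathbf D}f$, the minimax risk is

$$\mathfrak M_M(\mathcal F,\mathcal O)=\sup_{\phi\in\mathcal O}\ \inf_{\mathsf A}\ \sup_{f\in\mathcal F}\ \mathbb E\big[f(\widehat X)-f^\star\big].$$

We consider the following three settings.

| $(\mathcal F,\mathcal O)$ | $\kappa$ | $p$ | $\gamma_M$ |
|---|---|---|---|
| $(\mathcal F_L,\mathcal O_0)$ | $1$ | $2$ | $\frac12\big(1-(\frac d{d+2})^M\big)$ |
| $(\mathcal F_{H,\lambda},\mathcal O_0)$ | $2$ | $4$ | $\frac12\big(1-(\frac d{d+4})^M\big)$ |
| $(\mathcal F_{H,\lambda},\mathcal O_1)$ | $2$ | $2$ | $1-(\frac d{d+2})^M$ |

By the *problem parameters* we mean $d$, $\sigma$, and either $L$ or $(H,\lambda)$.

## 3. The main ideas

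### 3.1. Achieving the rates

Suppose the minimizer has been localized at scale $r_{t-1}$. To localize it at scale $r_t$, we query a grid of about $(r_{t-1}/r_t)^d$ points, each about $r_t^{-p}$ times. A round can afford this when

$$(r_{t-1}/r_t)^d\,r_t^{-p}\approx n. \tag{2}$$

This is the recursion of DRY. Starting from $r_0=1$, it gives $r_t\approx n^{-(1-\beta^t)/p}$ and error $r_M^\kappa\approx n^{-\gamma_M}$.

### 3.2. Lower bounds by one comparison

We hide the minimizer in random nested balls $B_0\supset B_1\supset\cdots$, where $B_t$ has radius $r_t$ and is one of about $(r_{t-1}/r_t)^d$ disjoint candidates. The objective $f$ has truncations $f_t$ that depend only on $B_0,\dots,B_t$ and equal $f$ outside $B_t$.

The obstacle is that every round leaks a little information about all deeper balls, so the queries of round $t$ are not independent of the choice of $B_t$. We therefore count queries in a second experiment, where round $t$ is answered using $f_t$. There the independence is exact. In expectation, at most about $n(r_t/r_{t-1})^d$ queries of round $t$ fall in $B_t$, and each contributes $O(r_t^p)$ to the relative entropy between the two experiments. By (2), the product is of constant order.

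The chain rule takes all these expectations under the second experiment. Thus we never need to know where the algorithm queries in the true one.

## 4. Lower Bounds

The following theorem is proved in Appendix A.

**Theorem 1** *In each of the three settings, there is $c\in(0,1)$, depending only on the problem parameters, such that for all $n,M\ge1$,*

$$\mathfrak M_M(\mathcal F,\mathcal O)\ \ge\ c^M\,n^{-\gamma_M}.$$

We make three remarks.

1. Theorem 1 implies Theorem 2 of DRY. That theorem assumes $M\le\log\log n/\log(1+p/d)$. In this range $c^M\ge(\log n)^{-c_2}$ with $c_2=\log(1/c)/\log(1+p/d)$, so
$$\mathfrak M_M(\mathcal F,\mathcal O)\ge n^{-\gamma_M}(\log n)^{-c_2}.$$
Their bound has this form with an additional factor, equal to $e^{-\sqrt{2\log n}}$ in the first two settings and $e^{-\sqrt{8\log n}}$ in the third.

2. For fixed $M$, the bound is a constant multiple of $n^{-\gamma_M}$. The proof also shows that, on some objective, the algorithm makes an error of this order with probability at least $1/4$.

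3. The assumption $\lambda<H$, which the construction of DRY also requires, is necessary. If $\lambda=H$, then $f$ is a known quadratic plus an affine function, and estimating the affine part gives error $O(1/n)$ in one round.

## 5. Upper Bounds

The following theorem is proved in Appendix B.

**Theorem 2** *Fix $\delta\in(0,1)$.*

1. *In each of the three settings, there are $C$ and $n_0$, depending only on $\delta$ and the problem parameters, with the following property. For $n\ge n_0$ and $1\le M\le n$, there is an $M$-round algorithm that, for every $f\in\mathcal F$ and every oracle in $\mathcal O$, satisfies*
$$\mathbb P\Big(f(\widehat X)-f^\star\le C\,(\log n/n)^{\gamma_M}\Big)\ge1-\delta.$$

2. *For $(\mathcal F_L,\mathcal O_1)$ with $d=1$ and any $n\ge1$, there is a one-round algorithm that, for every objective and oracle, satisfies*
$$\mathbb P\Big(f(\widehat X)-f^\star\le 3L/n+2\sigma\sqrt{2\log(2/\delta)/n}\Big)\ge1-\delta.$$

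Since $\gamma_M\le1$, the first part gives parts 1, 2, 4(a) and 4(b) of Theorem 3 of DRY. The second gives their part 3 without its factor $\log n$. The condition $n\ge n_0$ loses nothing: their multi-round results also require large $n$, and on $\mathcal F_L$ the error never exceeds $L\sqrt d$.

For $(\mathcal F_L,\mathcal O_0)$, DRY treat only $d=1$ or $M=1$ and ask about the remaining cases. Theorems 1 and 2 show that the exponent is $\gamma_M$ for all $d$ and $M$. They also show that $\lceil\log\log n/\log(1+2/d)\rceil$ rounds suffice for error $O(\sqrt{\log n/n})$. We do not determine the best dependence of the constants on $d$, or the rate for $(\mathcal F_L,\mathcal O_1)$ when $d>1$.

## Appendix A. Proof of Theorem 1

### A.1. Function construction

For $\eta\in(0,\frac12]$, an *$\eta$-chain* is a sequence of balls $B_t=B(u_t,r_t)$, $0\le t\le M+1$, with $r_0\le1$ and $B_{t+1}\subset B(u_t,\eta r_t)$. Put $(b,C_0)=(L,2L)$ for $\mathcal F_L$, and $(b,C_0)=(\lambda/2,H)$ for $\mathcal F_{H,\lambda}$.

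**Lemma 3** *In each setting there is $\eta\in(0,\frac12]$, depending only on the problem parameters, such that every $\eta$-chain has associated functions $f_0,\dots,f_{M+1}$ on $\mathbb R^d$ with the following properties. Each $f_t$ is determined by $B_0,\dots,B_t$. The function $f=f_{M+1}$, restricted to $\mathbf D$, belongs to $\mathcal F$. For all $x$ and all $t\le M$,*

$$f(x)-f(u_{M+1})\ge b\,3^{-(M+1)}|x-u_{M+1}|^\kappa, \tag{3}$$

$$|m_f(x)-m_{f_t}(x)|^2\le C_0^2\,r_t^{\,p}\,\mathbf 1\{x\in B_t\}. \tag{4}$$

**Proof** *Lipschitz functions.* We use the cones of DRY, in the Euclidean norm. Take $\eta=\frac12$ and

$$h_t(x)=L3^{-t}|x-u_t|+\frac L2\sum_{s<t}3^{-s}r_s,\qquad f_t=\max_{s\le t}h_s .$$

Each $f_t$ is convex and $L$-Lipschitz. The difference

$$h_{t+1}(x)-h_t(x)=L3^{-t}\Big(\tfrac13|x-u_{t+1}|+\tfrac12r_t-|x-u_t|\Big)$$

is nonnegative on $B(u_t,r_t/2)$. It is nonpositive outside $B_t$, because $|x-u_{t+1}|\le|x-u_t|+r_t/2$.

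The first fact gives $h_0\le\dots\le h_{M+1}$ at $u_{M+1}$. Hence $f(x)-f(u_{M+1})\ge h_{M+1}(x)-h_{M+1}(u_{M+1})$, which is (3). The second gives $h_t\ge\dots\ge h_{M+1}$ outside $B_t$, so $f=f_t$ there. Since $f-f_t$ is $2L$-Lipschitz, (4) follows.

*Smooth strongly convex functions.* Fix a smooth $\chi:\mathbb R^d\to\mathbb R$ equal to $1$ for $|y|\le\frac12$ and to $0$ for $|y|\ge1$. Let $\Lambda=\Lambda(d)$ bound the norm of the Hessian of $y\mapsto\chi(y)\langle w,y\rangle$ over all $y$ and all unit vectors $w$. Put $\mu=\frac{H+\lambda}2$ and $\eta=\min\{\frac12,\frac{H-\lambda}{2\mu\Lambda}\}$, and define

$$g_t(x)=\chi\Big(\frac{x-u_t}{r_t}\Big)\langle u_{t+1}-u_t,\,x-u_t\rangle,\qquad f_t(x)=\frac\mu2|x-u_0|^2-\mu\sum_{s<t}g_s(x).$$

By scaling, $\|\nabla^2g_t\|\le\Lambda|u_{t+1}-u_t|/r_t\le\Lambda\eta$. Moreover, $g_t$ vanishes with its derivatives outside $B_t$, and it is affine on $B_{t+1}$ with gradient $u_{t+1}-u_t$. So $\nabla^2g_t$ is nonzero only on $B_t\setminus B_{t+1}$, and *these sets are disjoint*. Therefore

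$$\|\nabla^2f-\mu I\|\le\mu\Lambda\eta\le\tfrac12(H-\lambda)$$

everywhere, and $f\in\mathcal F_{H,\lambda}$. The gradient at $u_{M+1}$ telescopes:

$$\nabla f(u_{M+1})=\mu(u_{M+1}-u_0)-\mu\sum_{t=0}^M(u_{t+1}-u_t)=0.$$

Strong convexity now gives (3).

Finally, $f-f_t=-\mu\sum_{s=t}^Mg_s$ vanishes with its gradient outside $B_t$, and its Hessian has norm at most $H/2$. Integrating from the nearest point outside $B_t$ gives $|\nabla f-\nabla f_t|\le Hr_t/2$ and $|f-f_t|\le Hr_t^2/2$. As $r_t\le1$, this proves (4) for both oracles. ∎

### A.2. A random chain

Let $u_0$ be the center of $\mathbf D$, let $r_0=\min\{\frac12,\frac\sigma{2C_0}\}$, and let $a=\eta/\sqrt d\le\frac12$. Set

$$k_t=\big\lceil n^{\beta^t/d}\big\rceil\quad(1\le t\le M),\qquad k_{M+1}=2,\qquad r_t=\frac{a\,r_{t-1}}{k_t}.$$

Given $B_{t-1}$, divide the cube $u_{t-1}+[-ar_{t-1},ar_{t-1}]^d$ into $k_t^d$ congruent cubes. Choose one uniformly, independently of earlier choices, and let $B_t$ be its inscribed open ball, which has radius $r_t$. This produces an $\eta$-chain in $\mathbf D$, and the $k_t^d$ candidates for $B_t$ are disjoint.

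We have $\frac1d\sum_{s=1}^t\beta^s=\frac1p(1-\beta^t)$, and $x\le\lceil x\rceil\le2x$ for $x\ge1$. Hence, for $t\le M$,

$$r_0(a/2)^t\,n^{-(1-\beta^t)/p}\ \le\ r_t\ \le\ r_0\,a^t\,n^{-(1-\beta^t)/p}. \tag{5}$$

Since $k_t^d\ge n^{\beta^t}$ and $p\ge2$, it follows that

$$n\,k_t^{-d}\,r_t^{\,p}\le(r_0a^t)^p\le r_0^2\,4^{-t}. \tag{6}$$

### A.3. The information bound

Fix an algorithm, and take independent $\mathsf N(0,\sigma^2I)$ noise. We define two joint laws for the chain, the queries, the answers, and the output. In both, the chain is drawn first as in Section A.2, and the same algorithm is then run.

- Under $P$, every query $x$ is answered by $m_f(x)$ plus noise.
- Under $Q$, a query $x$ in round $t$ is answered by $m_{f_t}(x)$ plus noise.

Under $Q$, the answers before round $t$ involve only $f_1,\dots,f_{t-1}$, which are determined by $B_0,\dots,B_{t-1}$. Given these balls, the queries of round $t$ are therefore independent of $B_t$. In the same way, $\widehat X$ is independent of $B_{M+1}$ given $B_0,\dots,B_M$. A point lies in at most one candidate ball, so

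$$Q\big(X_i^{(t)}\in B_t\big)\le k_t^{-d},\qquad Q\big(\widehat X\in B_{M+1}\big)\le2^{-d}\le\tfrac12. \tag{7}$$

The two laws differ only in the conditional distributions of the answers, which are Gaussians with the same covariance. The chain rule for relative entropy, followed by (4), (7) and (6), gives

$$
\begin{aligned}
D_{\rm kl}(Q\|P)&=\sum_{t=1}^M\sum_{i=1}^n\frac{\mathbb E_Q\big|m_{f_t}(X_i^{(t)})-m_f(X_i^{(t)})\big|^2}{2\sigma^2}\\
&\le\frac{C_0^2}{2\sigma^2}\sum_{t=1}^M n\,k_t^{-d}\,r_t^{\,p}\ \le\ \frac{C_0^2r_0^2}{2\sigma^2}\ \le\ \frac18 .
\end{aligned}
$$

### A.4. Finishing the proof

Pinsker's inequality states that $|P(A)-Q(A)|\le\sqrt{D_{\rm kl}(Q\|P)/2}$ for every event $A$. Together with (7), it yields $P(\widehat X\notin B_{M+1})\ge\frac14$. By (3), (5) and $r_{M+1}=ar_M/2$,

$$\mathbb E_P\big[f(\widehat X)-f^\star\big]\ \ge\ \frac b4\,3^{-(M+1)}r_{M+1}^\kappa\ \ge\ \frac{b\,r_0^\kappa}4\Big(\frac{(a/2)^\kappa}3\Big)^{M+1}n^{-\gamma_M}.$$

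The left side is an average of the algorithm's risks over finitely many members of $\mathcal F$, so it is at most the worst-case risk. Since $M\ge1$, the right side is at least $c^Mn^{-\gamma_M}$ for some $c\in(0,1)$ depending only on the problem parameters. ∎

## Appendix B. Proof of Theorem 2

Let $x^\star$ minimize $f$ on $\mathbf D$, and write $\Delta=f-f^\star$. As in DRY, the algorithm for part 1 searches a sequence of shrinking grids. For $(\mathcal F_L,\mathcal O_0)$ we first divide $f$ by $L\sqrt d$, so that $\Delta\le1$. This changes only $\sigma$ and the final constant.

For each class we define below a kind of set called an *$r$-localizer*, such that a $1$-localizer is known in advance. Sections B.1 and B.2 prove the following deterministic statement, and Section B.3 iterates it.

**Lemma 4** *In each of the three settings there is a constant $A$, depending only on the problem parameters, with the following property. Given an $r$-localizer and $0<\rho\le r$, one can choose $G\subset\mathbf D$ with $1\le\#G\le A(r/\rho)^d$. From any estimates on $G$ of $f$ (if $\zeta=0$) or $\nabla f$ (if $\zeta=1$) with errors at most $\rho^{p/2}$, one can then compute a $\rho$-localizer and a point $\hat x$ with $\Delta(\hat x)\le A\rho^\kappa$.*

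### B.1. One round: smooth functions

Integrating the inequalities that define $\mathcal F_{H,\lambda}$ along a segment gives

$$\tfrac\lambda2|y-x|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac H2|y-x|^2. \tag{8}$$

An $r$-localizer is an axis-parallel box in $\mathbf D$ that contains $x^\star$ and has sides at most $A_1r$. The constant $A_1\ge1$ is fixed below. In particular, $\mathbf D$ is a $1$-localizer.

Let $G$ be the grid that divides each side into $\lceil A_1r/\rho\rceil$ equal parts, endpoints included. Then $\#G\le(3A_1r/\rho)^d$. Let $z$ be a grid point nearest to $x^\star$. If $\partial_if(x^\star)\ne0$, then $x_i^\star\in\{0,1\}$ is an endpoint of a side, so $z_i=x_i^\star$. Thus $\langle\nabla f(x^\star),z-x^\star\rangle=0$, and (8) gives $\Delta(z)\le Hd\rho^2/2$.

*Zeroth-order oracle.* The estimates have error at most $\rho^2$. The grid point $\hat x$ with the smallest estimate satisfies $\Delta(\hat x)\le\Delta(z)+2\rho^2$.

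*First-order oracle.* The estimates $\hat g$ of $\nabla f$ have error at most $\rho$. Let $\hat x\in G$ minimize the regularized gap function (Fukushima, 1992)

$$\psi(x)=\max_{y\in\mathbf D}\Big\{\langle\hat g(x),x-y\rangle-\tfrac\lambda4|x-y|^2\Big\}.$$

By (8) and the inequality $\rho s\le\frac\lambda4s^2+\rho^2/\lambda$,

$$\Delta(\hat x)\le\langle\nabla f(\hat x),\hat x-x^\star\rangle-\tfrac\lambda2|\hat x-x^\star|^2\le\psi(\hat x)+\rho^2/\lambda .$$

Next let $\tau=\lambda/(4H)$. For every $y\in\mathbf D$, (8) gives

$$\Delta(z)\ge f(z)-f\big(z+\tau(y-z)\big)\ge\tau\Big(\langle\nabla f(z),z-y\rangle-\tfrac\lambda8|z-y|^2\Big).$$

Since $\rho s\le\frac\lambda8s^2+2\rho^2/\lambda$, we obtain $\psi(z)\le\Delta(z)/\tau+2\rho^2/\lambda$. As $\psi(\hat x)\le\psi(z)$, it follows that $\Delta(\hat x)\le\Delta(z)/\tau+3\rho^2/\lambda$.

For either oracle, then, $\Delta(\hat x)\le A_0\rho^2$ with $A_0$ independent of $A_1$. By (8) and the optimality of $x^\star$, we have $|\hat x-x^\star|\le\rho\sqrt{2A_0/\lambda}$. Take $A_1=\max\{1,2\sqrt{2A_0/\lambda}\}$. The cube of side $A_1\rho$ centered at $\hat x$, intersected with $\mathbf D$, is a $\rho$-localizer. ∎

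### B.2. One round: Lipschitz functions

Here the sublevel sets $S(r)=\{x\in\mathbf D:\Delta(x)\le r\}$ can be long and thin, so we track their shape. We use the theorem of John (1948): every compact convex $K\subset\mathbb R^d$ with nonempty interior satisfies $E\subset K\subset d\cdot E$ for some ellipsoid $E$. Ellipsoidal rounding is a familiar tool in convex bandits (Agarwal et al., 2011), and Hazan and Li (2016) combine it with a lattice.

An $r$-localizer is a closed, full-dimensional ellipsoid $E$ with

$$E\subset S(6r)\qquad\text{and}\qquad S(r)\subset3d\cdot E.$$

Since $\Delta\le1$, the ball inscribed in $\mathbf D$ is a $1$-localizer.

Choose affine coordinates in which $E$ is the unit ball. Put $\theta=\rho/(6r)$ and $z=(1-\theta)x^\star$. By convexity, $z+\theta E\subset S(\rho)$. Let

$$G=\tfrac{\theta}{2\sqrt d}\,\mathbb Z^d\cap\mathbf D\cap(3d\cdot E),\qquad\text{so that}\quad\#G\le(73d^{3/2}r/\rho)^d.$$

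For any $x\in S(\rho)$, the closed ball of radius $\theta/2$ about $(x+z)/2$ lies in $S(\rho)$, again by convexity. Lattice cells have diameter $\theta/2$, and $S(\rho)\subset\mathbf D\cap(3d\cdot E)$. Hence a cell containing $(x+z)/2$ has all its vertices in $G\cap S(\rho)$, which shows that

$$\tfrac12\big(z+S(\rho)\big)\subset\operatorname{conv}\big(G\cap S(\rho)\big). \tag{9}$$

Given estimates $\hat f$ with error at most $\rho$, define

$$K=\operatorname{conv}\big\{x\in G:\hat f(x)\le\min\nolimits_G\hat f+3\rho\big\}.$$

By (9), $G$ meets $S(\rho)$, so $f^\star-\rho\le\min_G\hat f\le f^\star+2\rho$. Consequently $G\cap S(\rho)\subset K\subset S(6\rho)$. Using (9) again, we get $\frac12(z+S(\rho))\subset K$. Thus $K$ has nonempty interior, $z\in K$, and $S(\rho)\subset2K-K$.

Take an ellipsoid with $E'\subset K\subset d\cdot E'$. Then $E'\subset S(6\rho)$ and $S(\rho)\subset2K-K\subset3d\cdot E'$. So $E'$ is a $\rho$-localizer, and its center $\hat x$ has $\Delta(\hat x)\le6\rho$. ∎

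### B.3. Multi-stage analysis

We now prove part 1 of Theorem 2. Set

$$\ell=\log\frac{2dnM}\delta,\qquad N=\frac n{A(1+4d\sigma^2\ell)},\qquad r_t=N^{-(1-\beta^t)/p}.$$

Since $M\le n$, there are $C'\ge1$ and $n_0$ such that $N\ge n/(C'\log n)\ge1$ for $n\ge n_0$. Then $1=r_0\ge r_1\ge\cdots$, and $(r_{t-1}/r_t)^d=N^{\beta^t}=Nr_t^p$.

In round $t$, apply Lemma 4 with $(r,\rho)=(r_{t-1},r_t)$. The grid has at most $ANr_t^p\le n$ points. Query each point $T=\lfloor n/\#G\rfloor$ times and average the answers. Because $Tr_t^p\ge n/(2AN)\ge2d\sigma^2\ell$, a given coordinate of a given average has error greater than $r_t^{p/2}/\sqrt d$ with conditional probability at most

$$2\exp\Big(-\frac{Tr_t^p}{2d\sigma^2}\Big)\le2e^{-\ell}=\frac\delta{dnM}.$$

If inaccurate estimates ever leave a step undefined, the algorithm outputs an arbitrary point. Given that all earlier rounds met the accuracy required by Lemma 4, round $t$ fails to meet it with probability at most $\delta/M$. So with probability at least $1-\delta$, the point from the last round satisfies

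$$\Delta(\widehat X)\le Ar_M^\kappa=AN^{-\gamma_M}\le AC'(\log n/n)^{\gamma_M}.\qquad∎$$

### B.4. Lipschitz functions with first-order oracle, $d=1$

For part 2, we integrate the noisy derivative. Let $m=n+1$, and query each $x_i=i/m$, $1\le i\le n$, once. The derivative answers are $Z_i=v_i+\xi_i$, where $v_i\in\partial f(x_i)\subset[-L,L]$. Output a point $x_j$ that minimizes $\sum_{i=2}^jZ_i$.

Convexity gives $v_{i-1}/m\le f(x_i)-f(x_{i-1})\le v_i/m$. Summing,

$$0\le\frac1m\sum_{i=2}^jv_i-\big(f(x_j)-f(x_1)\big)\le\frac{v_j-v_1}m\le\frac{2L}m .$$

The subgaussian maximal inequality states that $\mathbb P(\max_j|\sum_{i=2}^j\xi_i|>s)\le2e^{-s^2/(2n\sigma^2)}$. Taking $s=\sigma\sqrt{2n\log(2/\delta)}$, we find that with probability at least $1-\delta$,

$$f(\widehat X)\le\min_jf(x_j)+\frac{2L+2s}m\le f^\star+\frac{3L+2s}n .\qquad∎$$
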